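# Generic Adam under Interpolation: Stretched-Exponential Rates, a π² Barrier, and Mini-Batch Acceleration

Claude

*Autonomous unpublished manuscript*

## Abstract

Generic Adam lets its second-moment parameter $\theta_t$ tend to one, typically with $1-\theta_t\propto t^{-r}$, and its theory gives polynomial convergence rates. We ask how fast it is when the gradient noise vanishes at the minimizer. We treat a class of possibly non-convex problems with nondegenerate multiplicative noise, in any dimension and for any $0<r<1$. Almost surely, the best loss after $T$ iterations is $\exp(-\Theta(T^r))$. A positive fraction of the iterates attain this order, and all but a vanishing fraction beat every polynomial rate. The leading constant is bounded on both sides by integrals of a Lyapunov exponent, which do not involve the base learning rate. No momentum parameter or batch size can bring the loss below $\exp(-(\pi^2+o(1))/(1-\theta_T))$, and the constant $\pi^2$ is sharp. For Gaussian regression with independent features in dimension $d$, a batch of size $s\le d$ divides the iteration count by a factor of order $s^{1/r}$.

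## 1 Introduction

We consider the stochastic optimization problem

$$\min_{x\in\mathbb R^d} f(x)=\mathbb E_\xi\big[\tilde f(x,\xi)\big].$$

Adam (Kingma and Ba, 2015) with a constant second-moment parameter can fail on such problems (Reddi et al., 2018). Zou et al. (2019) and Chen, Shen, Zou and Liu (2022) restore convergence by changing only the schedule. For $1-\theta_t\propto t^{-r}$ and a suitable base learning rate, they bound the average gradient norm by $O(T^{-r/4})$. Chen et al. also derive a linear speedup in the batch size, and they suggest that Adam adapts its learning rate to the batch size by itself.

Chen et al. illustrate the role of $r$ on the problem $f(x)=\mathbb E[\xi x^2]$, where a larger $r$ gives faster convergence. This is an *interpolation* problem: every stochastic gradient vanishes at the minimizer. Their analysis does not use that property. What is the true rate of Generic Adam on such problems, and how does it depend on $r$ and on the batch size?

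Linear convergence is not to be expected. Once the gradients are small, the second-moment estimate decays, the adaptive learning rate grows, and the iteration becomes unstable. With exact gradients, Adam can oscillate forever at the stability boundary. We show that sampling noise prevents this. It repeatedly moves the learning rate far into the stable region, and the return takes order $1/(1-\theta_t)$ iterations.

Our contributions are the following.

1. We prove almost sure upper and lower bounds of order $\exp(-\Theta(T^r))$ on the best loss of unmodified, coordinate-wise Generic Adam with momentum.
2. We show that this order is attained on a set of iterations of positive density, and that the loss is smaller than any power of $t$ on a set of density one.
3. We bound the leading constant through the Lyapunov exponent of stochastic heavy ball, and obtain the sharp universal bound $\pi^2$.
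4. For Gaussian regression, we show that the constant has order $\min(1,s/d)$. With a fixed schedule, this gives a superlinear reduction in the iteration count.

Section 2 reviews the algorithm and earlier work. Section 3 states the rate, and Section 4 studies its constant. All proofs are in the appendices.

## 2 Related Work

### 2.1 Generic Adam

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Products, quotients and roots of vectors are taken coordinate by coordinate.

> **Algorithm 1 (mini-batch Generic Adam; Chen et al., 2022).** Choose $x_1,m_0\in\mathbb R^d$ and $v_0\in(0,\infty)^d$. For $t=1,2,\dots$, draw a batch $\xi_t$, compute its average gradient $g_t=g(x_t,\xi_t)$, and set
> $$v_t=\theta_tv_{t-1}+(1-\theta_t)g_t^2,\qquad m_t=\beta m_{t-1}+(1-\beta)g_t,\qquad x_{t+1}=x_t-\alpha_tm_t/\sqrt{v_t}.$$

The batches are i.i.d. As in Chen et al., no stabilizing constant is added to the denominator. A parameter server with $s$ workers runs the same recursion with batch size $s$.

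### 2.2 Convergence Rates

Earlier results fall into three groups.

**(C1) Polynomial rates.** General non-convex analyses give polynomial bounds (Chen et al., 2022; Défossez et al., 2022; Wang et al., 2023). Under strong growth, Shi et al. (2021) and Zhang et al. (2022, 2026) prove convergence with a large constant $\theta$, again at polynomial rates.

**(C2) Linear rates with a controlled learning rate.** Linear convergence is known for AdaGrad-Norm, whose learning rate only decreases (Xie et al., 2020). It is also known when the step size is small relative to a stabilizing constant (Chakrabarti and Baranwal, 2024), and for a modified RMSProp on consistent least squares (Li et al., 2024). These mechanisms are absent from Algorithm 1.

**(C3) Oscillations and spikes.** Bock and Weiß (2019), Ma et al. (2022), Bai et al. (2025) and Fong and Yang (2026) study cycles and loss spikes, with theory mainly for exact gradients. Closest to our mechanism, Bai et al. (2026) describe the rapid decay on a quadratic before a spike, using a continuous-time approximation.

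We know of no earlier superpolynomial rate for Algorithm 1 with $r<1$ that persists through the spikes, and of no matching lower bound.

### 2.3 Techniques

Chemnitz and Engel (2024) characterize the stability of interpolating minimizers under SGD by a Lyapunov exponent. They use moment exponents in the manner of Baxendale and Stroock (1988). Our Lemma 7(b) is a weak form of the strict log-convexity of these moments (Guivarc'h and Le Page, 2016), which we prove directly. Integrating a growth rate along a slowly varying parameter is classical in delayed bifurcation theory (Neishtadt, 1987). Our determinant argument follows the idea of Thouless (1972).

The energy estimate builds on predictable surrogate step sizes (Ward et al., 2020; Zou et al., 2019) and on an auxiliary potential similar to that of Wang et al. (2023). The heavy-ball Lyapunov function is of the type used by Ghadimi et al. (2015).

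## 3 The Rate of Generic Adam under Interpolation

We place the minimizer at $0$, normalize $f(0)=0$, and take $x_1\ne0$. For some $\mu>0$, $\nu\ge0$, $\kappa\in(0,1]$ and $C<\infty$, we assume the following.

- **(A1)** $\nabla f$ is Lipschitz, $f(x)\ge\mu|x|^2$, $|\nabla f(x)|\ge\mu|x|$, and $\mathbb E g(x,\xi)=\nabla f(x)$.
- **(A2)** There are a symmetric matrix $A=A(\xi)$ and a variable $B=B(\xi)\ge1$, with $\mathbb Ee^{\mu B}<\infty$, such that $|g(x,\xi)|\le B|x|$ and $|g(x,\xi)-Ax|\le\nu B|x|^2$.
- **(A3)** For all unit vectors $e$, all $x\ne0$, $y\in\mathbb R$ and $\epsilon>0$, we have $\mathbb P(|\langle e,g(x,\xi)\rangle-y|\le\epsilon|x|)\le C\epsilon^\kappa$.
- **(A4)** For every nonempty open $O\subset(0,\infty)^d$, we have $\inf_{x\ne0}\mathbb P\big((|g_k(x,\xi)|/|x|)_{k\le d}\in O\big)>0$.

For example, let $f$ satisfy the conditions on $f$ in (A1) and be $C^3$ near $0$. It need not be convex. The assumptions then hold for $g(x,\xi)=\nabla f(x)+\xi x$, where $\xi$ is any nonzero multiple of a standard symmetric Gaussian matrix. They also hold for the test problem of Chen et al. after an arbitrarily small Gaussian perturbation of its coefficient. Section 4 verifies them for linear regression.

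Put $\lambda_t=1-\theta_t$ and $\chi_t=\alpha_t/\sqrt{\lambda_t}$. The parameters satisfy:

- **(R1)** $0<\beta<1$.
- **(R2)** $0<\theta_t<1$, and $\lambda_t=\lambda_0t^{-r}$ for large $t$, where $\lambda_0>0$ and $0<r<1$.
- **(R3)** $\alpha_t=\alpha t^{-p}$ with $\alpha>0$ and $0\le p<1$. If $\nu>0$, then $r\le2p$.

The inequality $r\le2p$ is the one required by Chen et al. We do not need it for quadratic losses.

Throughout, $D$ denotes a positive diagonal matrix. Freezing the learning rate at $D$ and linearizing the gradient gives the map

$$M(D,A)(x,m)=(x-Dm',\,m'),\qquad m'=\beta m+(1-\beta)Ax.$$

For independent copies $A_j$ of $A$, set $\Phi_n(D)=M(D,A_n)\cdots M(D,A_1)$. Define

$$\Lambda(D)=\lim_{n\to\infty}\frac1n\mathbb E\log\|\Phi_n(D)\|,\qquad \mathcal I(D)=-4\int_0^1\Lambda(uD)\frac{du}{u}.$$

The integral is finite, as shown in Appendix C. Our two constants are

$$\gamma_-=\sup\{\mathcal I(D):\mathcal I(uD)>0\text{ for all }u\in(0,1]\},\qquad \gamma_+=\sup_{D,\ 0<u\le1}\big(\mathcal I(D)-\mathcal I(uD)\big).$$

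They depend only on $\beta$ and on the law of $A$.

**Theorem 1.** *Assume (A1)–(A4) and (R1)–(R3). Then $0<\gamma_-\le\gamma_+\le\pi^2$, and almost surely*

$$-\gamma_+\le\liminf_{T\to\infty}\lambda_T\log\min_{t\le T}f(x_t)\le\limsup_{T\to\infty}\lambda_T\log\min_{t\le T}f(x_t)\le-\gamma_-.\tag{1}$$

*Moreover, almost surely:*

*(i) for every $\gamma>\gamma_+$, we have $f(x_t)\ge e^{-\gamma/\lambda_t}$ for all large $t$;*

*(ii) for every $\gamma<\gamma_-$, the set $\{t:f(x_t)\le e^{-\gamma/\lambda_t}\}$ has positive lower density;*

*(iii) for every $K>0$, the set $\{t:f(x_t)>t^{-K}\}$ has density zero.*

Since $|\nabla f|^2\asymp f$, the same statements hold for the squared gradient norm.

**Remark.** Suppose that $\{u>0:\Lambda(uD)<0\}$ is an interval for every $D$, so that each ray has a single stability threshold. This interval starts at $0$ by Lemma 7(c). Hence $\gamma_-=\gamma_+$, and (1) is an exact limit. We do not prove equality without this condition. The order $\exp(-\Theta(T^r))$ does not require it.

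### 3.1 Proof Sketch of Theorem 1

An energy estimate first confines the iterates to the scale $\chi_t$, up to logarithms (Lemma 6). Far below this scale, the gradients no longer affect $v_t$. The learning rate then moves along a ray $uD$, with $d\log u/dt\approx\lambda_t/2$, while $\log|x_t|$ moves at speed $\Lambda(uD)$. This produces $\mathcal I$ and the lower bound (Lemmas 8 and 9).

For the upper bound, we must rule out that many small gradients hold the learning rate at the stability boundary. At every frozen learning rate, either the $q$-th moment of the state decays or its $2q$-th moment grows. In both cases, small iterates contribute little unless iterates of size $\chi_t$ also occur (Lemma 10). At such an iterate, one large gradient can reset $v_t$ to any prescribed shape. The next phase then follows an almost optimal ray.

### 3.2 Discussion of Theorem 1

**Noise is needed.** Take $f(x)=x^2/2$, exact gradients and $p=0$. For every schedule $\theta_t$, Algorithm 1 has the known two-cycle (Bock and Weiß, 2019; Fong and Yang, 2026)

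$$x_t=(-1)^t\frac{\alpha(1-\beta)}{2(1+\beta)},\qquad m_t=\frac{1-\beta}{1+\beta}x_t,\qquad v_t=x_t^2.$$

Its loss is constant. After adding arbitrarily weak Gaussian multiplicative noise, Theorem 1 applies from the same initial state.

**Averages hide the rate.** By Lemma 10(b), order $N\lambda_N$ or more iterations in $[N,2N]$ have gradient norm of order $\chi_N$. The average gradient norm is therefore at least a power of $N$. An analysis that bounds this average cannot give (1).

## 4 Mini-Batch and Distributed Adam

For a given $D$, put $\bar A=D^{1/2}AD^{1/2}$ and $\bar H=\mathbb E\bar A$. Let $\mu_D>0$ be the smallest eigenvalue of $\bar H$. Let $\mathcal L_D$ be the smallest constant with $\mathbb E\bar A^2\preceq\mathcal L_D\bar H$.

**Theorem 2.** *Under (A1)–(A4) and (R1),*

$$(1-\beta)\sup_D\frac{\mu_D}{\mathcal L_D}\ \le\ \gamma_-\ \le\ \gamma_+\ \le\ \pi^2\,\frac{\mathbb E\operatorname{rank}A}{d}.$$

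In noiseless Gaussian regression with batch size $s$, we have $g(x,\xi)=Ax$ and $A=s^{-1}\sum_{i=1}^s\omega_i\omega_i^\top$. Here the $\omega_i\sim N(0,H)$ are independent, and $H\succ0$.

**Corollary 3.** *This problem satisfies (A1)–(A4) with $\nu=0$. Let $h_{\min}$ and $h_{\max}$ be the extreme eigenvalues of the correlation matrix of the features. Then*

$$\frac{(1-\beta)h_{\min}\,s}{(s+1)h_{\max}+d}\le\gamma_-\le\gamma_+\le\pi^2\min(1,s/d).$$

*If $H$ is diagonal, then also*

$$\liminf_{\beta\to0}\gamma_-\ge4\arctan^2\sqrt{\frac{s}{d+1}}.$$

*The right side tends to $\pi^2$ as $s\to\infty$, so the universal constant $\pi^2$ is sharp.*

**Remark.** Let $T_\varepsilon$ be the first time at which $f(x_t)\le\varepsilon$. For diagonal $H$, (1) gives, almost surely for small $\varepsilon$,

$$T_\varepsilon\asymp\Big(\lambda_0\max(1,d/s)\log(1/\varepsilon)\Big)^{1/r},$$

with constants depending only on $\beta$ and $r$. Thus $s\le d$ workers reduce the iteration count by order $s^{1/r}$, with no change of parameters. In the analysis of SGD under interpolation by Ma et al. (2018), the speedup requires scaling the step size with the batch size. Our comparison is between batch sizes for a fixed Adam schedule. Tuned SGD converges linearly and is asymptotically faster.

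## 5 Conclusions

Under interpolation with nondegenerate noise, the memory length $1/(1-\theta_t)$ determines how many digits of accuracy Generic Adam attains. The batch size changes the constant of proportionality, up to the barrier $\pi^2$. Our results are asymptotic. They do not cover $\beta=0$ or discrete noise, including the unperturbed two-point example of Chen et al. The exact constant when a ray has several stability thresholds also remains open.

## Appendix A. Key Lemmas

**Notation.** Set

$$z_t=(x_t,m_{t-1}),\quad a_t=\sqrt{\theta_tv_{t-1}/\lambda_t},\quad b_t=\sqrt{v_t/\lambda_t},\quad D_t=\operatorname{diag}(\chi_t/a_t).$$

Write $A_t=A(\xi_t)$ and $B_t=B(\xi_t)$, and let $\mathbb E_t$ condition on $\xi_1,\dots,\xi_{t-1}$. The variables $z_t,a_t,D_t$ are predictable. The algorithm gives

$$b_t^2=a_t^2+g_t^2,\qquad x_{t+1}=x_t-\chi_tm_t/b_t,\qquad a_{t+1}=(1-\lambda_t/2+o(\lambda_t))\,b_t,\tag{2}$$

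$$D_{t+1,k}^{-2}=\rho_t^{-2}\big(D_{t,k}^{-2}+g_{t,k}^2/\chi_t^2\big),\qquad \log\rho_t=\lambda_t/2+O(\lambda_t^2+1/t).\tag{3}$$

The scalar factors here are deterministic.

The positive constants $c,C$ may change between occurrences. They may depend on quantities already fixed, but never on $t$ or $N$. The symbol $\Pi$ denotes a fixed power of $\log N$, with the same convention. *Eventually* means almost surely for all large $t$, or for all large integers $N$. For instance, $B_t\le C\log t$ eventually.

When working on $[N,2N]$, we write $\lambda=\lambda_N$ and may **rescale so that $\chi_N=1$**. To do so, divide $x_t,m_t,g_t,\sqrt{v_t},\alpha_t$ by $\chi_N$, and replace $f$ by $f(\chi_N\,\cdot)/\chi_N^2$. This preserves $D_t$ and all the assumptions, with $\nu$ replaced by $\nu\chi_N$. The latter is bounded by (R3). After rescaling, $\chi_t\asymp1$ and $\lambda_t\asymp\lambda$ on this interval.

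Letting $x\to0$ along a ray shows that $\|A\|\le B$, that $\mathbb EA\succ0$, and that (A3) holds with $Ax$ in place of $g$. It also gives $\inf_{|x|=1}\mathbb P(|Ax|\ge y)>0$ for every $y$. For both $g(x,\xi)$ and $Ax$, we have

$$\mathbb P\big(|\langle e,g\rangle-y|\le\epsilon(|x|+|y|)\big)\le C\epsilon^{\kappa/2}.\tag{4}$$

Indeed, use (A3) if $|y|\le\epsilon^{-1/2}|x|$. Otherwise, for $\epsilon\le1/4$, the event forces $B\ge\epsilon^{-1/2}/2$.

**Lemma 4.** *Let $(X_j)$ be an adapted sequence of length at most $2N$. Suppose that $|X_j|\le U_jZ_j$, where $U_j\in[0,1]$ is predictable and $\mathbb E_j\exp(cZ_j^c)\le C$. For large $N$, with probability at least $1-N^{-3}$, every interval $I$ satisfies*

$$\Big|\sum_{j\in I}(X_j-\mathbb E_jX_j)\Big|\le\frac1{\log N}\sum_{j\in I}U_j+\Pi.$$

*Proof.* Choose a power $\ell$ of $\log N$ with $\mathbb E_j[Z_j;Z_j>\ell]\le N^{-10}$. Replace $X_j$ by zero when $|X_j|>\ell U_j$, and center it to obtain $Y_j$. Then $|Y_j|\le2\ell U_j$, so $\mathbb E_je^{\pm hY_j}\le e^{2h^2\ell^2U_j}$. Take $h=1/(2\ell^2\log N)$. By Markov's inequality, the bound

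$$\pm\sum_IY_j\le\frac1{\log N}\sum_IU_j+\frac{6\log N}{h}$$

fails with probability at most $N^{-6}$. Take a union bound over intervals, signs and truncation events. ∎

By Borel–Cantelli, the conclusion holds eventually, even for $\Pi$ sequences at once. When a conditional estimate uses a previously proved eventual bound on the current state, we multiply $X_j$ by the predictable indicator of that bound. This changes nothing for large $N$.

**Lemma 5.** *Almost surely, $x_t\ne0$ for all $t$. There is a constant $R$ such that the following hold eventually, for every $k$.*

*(a) $|m_{t-1,k}|\le2a_{t,k}$, $\ t^{-C}\le a_{t,k}\le t^C$, $\ |z_t|\le t^C$, and $|z_t|+|z_{t-1}|\le t^C|x_t|$.*

*(b) If $N\le t_1\le t_2\le2N$ and $D_{t,k}\ge R$ on $(t_1,t_2]$, then*

$$\log\frac{|z_{t_2}|}{|z_{t_1}|}\ge t_2-t_1-\Pi,\qquad t_2-t_1\le C\lambda^{-1}\log N.$$

*Proof.* With $m=m_{t-1,1}$ and $a=a_{t,1}$, we have $x_{t+1,1}=x_{t,1}-\chi_t\psi(g_{t,1})$, where

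$$\psi(y)=\frac{\beta m+(1-\beta)y}{\sqrt{a^2+y^2}},\qquad\psi'(y)=\frac{(1-\beta)a^2-\beta my}{(a^2+y^2)^{3/2}}.$$

The function $\psi$ takes each value at most twice. Thus (A3) gives $x_t\ne0$ by induction.

Next, $|m_{t,k}|/b_{t,k}\le\beta|m_{t-1,k}|/a_{t,k}+1-\beta$. By (2), the bound $|m_{t-1,k}|\le2a_{t,k}$ is eventually reached, and for large $t$ it is preserved deterministically. The steps are then $O(\chi_t)$. This gives polynomial upper bounds on $z_t$, $v_t$ and $a_t$.

Put $\ell_t=\max(|x_t|,|m_{t-1,k}|)$ and $\zeta_t=|m_{t,k}|/\ell_t$. Since $\beta>0$, (4) gives $\mathbb P_t(\zeta_t\le\epsilon)\le C\epsilon^{\kappa/2}$. We always have $\ell_{t+1}\ge\zeta_t\ell_t$. If $D_{t+1,k}\ge R$, we also have $\ell_{t+1}\ge(R\zeta_t/2-1)\ell_t$. For large $R$,

$$\mathbb E_t\min\{3,\log\max(\zeta_t,R\zeta_t/2-1)\}\ge2.$$

Apply Lemma 4 to this variable and to $\min(0,\log\zeta_t)$. On subintervals of $[N,2N]$ we obtain

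$$\log\frac{\ell_{t_2}}{\ell_{t_1}}\ge\begin{cases}-C(t_2-t_1)-\Pi&\text{always},\\ t_2-t_1-\Pi&\text{if }D_{t,k}\ge R\text{ on }(t_1,t_2].\end{cases}\tag{5}$$

Since $0<\ell_t\le t^C$, concatenating dyadic intervals shows that no run of times with $D_{t,k}\ge R$ is infinite. It is therefore enough to consider a maximal run $(t_1,t_2]$ with $t_1$ large. Here $D_{t_1,k}<R$, so $v_{t_1-1,k}\ge t_1^{-C}$. For large $C'$, terms older than $C'\lambda_{t_1}^{-1}\log t_1$ contribute less than half of this. Some more recent time $j$ therefore has $|x_j|\ge t_1^{-C}$.

The first line of (5) gives $\log\ell_{t_1}\ge-C\lambda_{t_1}^{-1}\log t_1$. The second line then bounds the length of the run by $C\lambda_{t_1}^{-1}\log t_1$. By (3), $D_{t,k}\le t^C$, and hence $a_{t,k}\ge t^{-C}$.

Finally, consider $\psi$ on $|y|\le t|x_t|$. For $\delta\le1/2$, the affine numerator of $\psi'$ has modulus at least $\delta(1-\beta)a^2$ outside an interval of length $4\delta t|x_t|$. Take $\delta=t^{-2-2/\kappa}$. On the remaining intervals, of which there are at most two, we have $|\chi_t\psi'|\ge t^{-C}$. For large $C'$, the values of $g_{t,1}$ in this range that give $|x_{t+1,1}|\le t^{-C'}|x_t|$ are thus covered by three intervals of length $t^{-2/\kappa}|x_t|$.

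By (A3) and Borel–Cantelli, $|x_{t+1}|\ge t^{-C'}|x_t|$ eventually. Together with $|m_t|\le t^C|x_{t+1}-x_t|$, this proves the last part of (a). It also lets us replace $\ell_t$ by $|z_t|$ in (5). ∎

The next lemma uses the quantities

$$\sigma_{t,k}=\frac{|x_t|}{a_{t,k}+|x_t|},\quad\sigma_t=\max_k\sigma_{t,k},\quad\tau_t=\Big|\frac{m_{t-1}}{a_t}\Big|,\quad\tilde x_t=x_t-\frac{\beta\chi_t}{1-\beta}\frac{m_{t-1}}{a_t}.$$

**Lemma 6.** *Let $\chi_N=1$. Eventually $|z_t|+|a_t|\le\Pi$ on $[N,2N]$, and every interval $I\subset[N,2N]$ satisfies*

$$\sum_{t\in I}Q_t\le C\lambda|I|+\Pi,\qquad Q_t=|x_t|\sigma_t+\sigma_t^2+\tau_t^2+\lambda|a_t|.$$

*Proof.* Define $V_t=f(\tilde x_t)+\chi_t^2\,\mathcal G(x_t/\chi_t,m_{t-1}/\chi_t,a_t/\chi_t)$, where

$$\mathcal G(x,m,a)=C_1\Big|\frac ma\Big|^2+c_2\Big(2d|a|-\sum_ka_k\Big)+C_3\sum_k\frac{|x|^2}{1+a_k+|x|}-C_4\sum_k\log a_k+C_5.$$

For the one-step calculation, take $\chi_t=1$ and drop the index $t$. We split the step into the gradient update $(x,m,a)\mapsto(x',m',b)$ and the subsequent discounting.

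*Gradient update.* We have

$$\frac{|g_k|}{b_k}\le2B\sigma_k,\qquad0\le1-\frac{a_k}{b_k}\le\frac{g_k^2}{b_k^2},\qquad\Big|\frac{g_k}{b_k}-\frac{g_k}{a_k+|x|}\Big|\le2B^2\sigma_k^2.$$

Also, $\tilde x'-\tilde x=-g/b+\frac\beta{1-\beta}(m/a)(1-a/b)$. Since $\tau\le C$, smoothness and convexity of the square give

$$f(\tilde x')-f(\tilde x)\le-\Big\langle\nabla f(x),\frac g{a+|x|}\Big\rangle+CB^2(|x|\sigma^2+\tau\sigma+\sigma^2),\qquad\tau'^2\le\beta\tau^2+CB^2\sigma^2.$$

In particular, $F=f(\tilde x)+\tau^2$ satisfies

$$\mathbb E_tF'-F\le-\frac{\mu^2|x|^2}{|a|+|x|}-\frac{1-\beta}2\tau^2+C(1+|x|)\sigma^2.\tag{6}$$

By (A3), the indicator $\iota_k=\mathbf 1\{|g_k|\ge c|x|\}$ has conditional mean at least $1/2$. The other terms satisfy

$$|b|-|a|\le\frac{2B^2|x|^2}{|a|+|x|},\qquad b_k-a_k\ge c\iota_k|x|\sigma_k,\qquad\log\frac{b_k}{a_k}\ge c\iota_k\sigma_k^2,$$

$$\frac{|x'|^2}{1+b_k+|x'|}-\frac{|x|^2}{1+a_k+|x|}\le-c\iota_k|x|\sigma_k^3\,\mathbf 1\{|x|\ge1\}+2\sigma\tau'+\tau'^2.$$

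For the last inequality, first change $a_k$ to $b_k$, and then use $|x'-x|=\tau'$.

Choose $c_2$ so small that the first term of (6) absorbs the increase of $|a|$. The term $-c_2\sum a_k$ then leaves an expected decrease $c|x|\sigma$. Write $C|x|\sigma^2\le\frac c2|x|\sigma+C'|x|\sigma^3$, and choose $C_3$ to absorb the last term when $|x|\ge1$. When $|x|<1$, that term is $O(\sigma^2)$. Next choose $C_1$ to absorb the terms in $\tau^2$, and then $C_4$ to absorb those in $\sigma^2$.

With $U=|x|\sigma+\sigma^2+\tau^2$, the weighted sum $Y$ of the pathwise upper bounds above satisfies

$$V'-V\le Y,\qquad\mathbb E_tY\le-cU,\qquad|Y|\le CB^2U.$$

*Discounting.* Now $b$ is multiplied by $1-\lambda_t/2+o(\lambda_t)$, and $\chi$ by $1+O(1/t)$. The second term of $\mathcal G$ contributes at most $-c\lambda|a|$. The logarithms contribute $O(\lambda+t^{-1}\log t)=O(\lambda)$, by Lemma 5. All remaining terms of $V$ contribute $O(\lambda(1+|x|))$. The term $\lambda|x|$ is absorbed because

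$$Q\ge\frac{|x|^2}{|a|+|x|}+\lambda|a|\ge\sqrt\lambda\,|x|.$$

Returning to $\chi_N=1$ and taking $C_5$ large, we obtain on $[N,2N]$

$$V_{t+1}-V_t\le-cQ_t+C\lambda+Y_t-\mathbb E_tY_t,\tag{7}$$

$$c(1+|x_t|^2+|a_t|)\le V_t\le C(\log N+|x_t|^2+|a_t|).$$

*Confinement.* Put $S_t=\sqrt{V_t}$, so that $U_t/S_t\le C$. Concavity, (7) and Lemma 4 give

$$S_{t_2}\le S_{t_1}+\sum_{t_1\le t<t_2}\frac{-cQ_t+C\lambda}{S_t}+\Pi.$$

If $S_t\ge\log N$, then $|x_t|\ge cS_t$ or $|a_t|\ge cS_t^2$. The summand is then at most $-c\min(\sqrt\lambda,\lambda S_t)$. In particular, $S_{t_2}\le S_{t_1}+\Pi$ whenever $t_1\le t_2$.

For $\log N\le h\le\lambda^{-1/2}$, passing from $S\le2h$ to $S\le h$ takes at most $\Pi/\lambda$ steps. Hence, if $S$ falls to $\lambda^{-1/2}$ by time $3N/2$, it falls to $\log N$ before time $2N$, and $S_{2N}\le\Pi$. Otherwise $S_{2N}\le S_N-cN\sqrt\lambda$. In the original units, the alternatives are

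$$S_{2N}\le\chi_N\Pi\qquad\text{or}\qquad S_{2N}\le S_N-cN\alpha_N.$$

Along $N=2^j$, the second cannot hold for all large $j$, since $N\alpha_N\to\infty$. It is also impossible after the first has held at the preceding scale, since $N\sqrt\lambda\gg\Pi$. Thus $S_t\le\chi_N\Pi$ eventually, which gives the first claim. Now $U_t\le\Pi$. Apply Lemma 4 to $Y_t/\Pi$ and sum (7) to obtain the second. ∎

**Lemma 7.** *Let $\|D\|$ be bounded by a fixed constant, and put $K(D)=C(1+\log^+\|D^{-1}\|)$.*

*(a) For every unit vector $z$ and every $n$, both $\mathbb E\log|\Phi_nz|$ and $\mathbb E\log\|\Phi_n\|$ are within $K(D)$ of $n\Lambda(D)$. In particular, $\Lambda$ is continuous.*

*(b) For each $q\in(0,1/2]$, there is an $n$ such that*

$$\mathbb E\|\Phi_n\|^q<1/2\qquad\text{or}\qquad\min_{|z|=1}\mathbb E|\Phi_nz|^{2q}>2.$$

*(c) For $0<u\le1/\mathcal L_D$, we have $\Lambda(uD)\le-(1-\beta)\mu_Du/4$.*

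*Proof.* (a) Note that $\|M(D,A)^{\pm1}\|\le CB$. We first prove that all unit vectors $e,z\in\mathbb R^{2d}$ satisfy

$$\mathbb E\log|\langle e,\Phi_3z\rangle|\ge-K(D).\tag{8}$$

As a function of one matrix $A_i$, the inner product has the form $\varphi(A_i)=\langle e',A_ix'\rangle-y$. By (4), every deterministic matrix $A^\circ$, symmetric or not, satisfies

$$\mathbb E\log|\varphi(A_i)|\ge\log(|e'||x'|+|y|)-C\ge\log|\varphi(A^\circ)|-\log(1+\|A^\circ\|)-C.$$

We may therefore replace the three matrices one at a time. Put $\delta=\min(1,\|D^{-1}\|^{-1})$. It suffices to find three matrices of norm at most $C\delta^{-C}$ that make the inner product at least $1/2$.

Whenever $|x|\ge\beta\delta/4$, a rank-one matrix of such a norm sends the next position to any prescribed bounded vector. If initially $|x|<\beta\delta/4$, the zero matrix gives $|x'|\ge\beta\delta/4$. So we can arrange $|x|\ge\beta\delta/4$ after the first step. Adding a suitable vector of length $1/2$ to the first component of $e$ gives a vector $(x^*,m^*)$ with $\langle e,(x^*,m^*)\rangle\ge1/2$ and $|x^*+Dm^*|\ge1/2$. Steer the next two positions to $x^*+Dm^*$ and $x^*$. The final state is $(x^*,m^*)$, which proves (8).

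Taking $e$ to be a top right singular vector gives $\mathbb E\log|\Psi\Phi_3z|\ge\log\|\Psi\|-K(D)$ for every fixed matrix $\Psi$. Let $h_n=\mathbb E\log\|\Phi_n\|$. After enlarging $K$, we obtain

$$h_n-K(D)\le\mathbb E\log|\Phi_nz|\le h_n,\qquad h_n+h_j-K(D)\le h_{n+j}\le h_n+h_j.$$

Hence $n\Lambda\le h_n\le n\Lambda+K(D)$. Each $h_n$ is continuous in $D$, so $\Lambda$ is continuous too.

(b) Conditional Jensen and (8) give $\mathbb E|\Phi_nz|^{q'}\ge c\,\mathbb E\|\Phi_n\|^{q'}|z|^{q'}$ for $q'\in\{q,2q\}$, with $c$ independent of $n$. Suppose that both alternatives fail for every $n$. Then

$$\mathbb E|\Phi_nz|^q\ge c|z|^q,\qquad\mathbb E\|\Phi_n\|^{2q}\le C.$$

The Cesàro means of $z\mapsto\mathbb E|\Phi_nz|^q$ are uniformly Hölder. A subsequence converges to a function $h$ with $h(z)\asymp|z|^q$ and $\mathbb Eh(Mz)=h(z)$. For $z\neq0$, the martingale $h(\Phi_nz)$ is bounded in $L^2$ and has positive mean. With positive probability it therefore has a positive finite limit. On that event, all sufficiently late values of $|\Phi_nz|$ are within a deterministic factor $C_0$ of one another.

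Since $m'=D^{-1}(x-x')$, infinitely many states on this event have position norm at least $c$ times the state norm. From each such state, the next step multiplies the norm by more than $2C_0$ with probability bounded below, by (A4). The conditional Borel–Cantelli lemma gives a contradiction.

(c) After the substitution $x\mapsto D^{-1/2}x$, the increments $\delta_j=x_j-x_{j-1}$ of the frozen iteration obey $\delta_{j+1}=\beta\delta_j-(1-\beta)u\bar A_jx_j$. Put $k=\beta/(1-\beta)$ and $h(x)=x^\top\bar Hx$. Define the positive definite form

$$P_j=|x_j+k\delta_j|^2+uk\,h(x_{j-1}).$$

The vector $x_j+k\delta_j$ has increment $-u\bar A_jx_j$. Using $2\langle\delta_j,\bar Hx_j\rangle=h(x_j)+h(\delta_j)-h(x_{j-1})$ and $u\mathcal L_D\le1$, we get

$$\mathbb E_jP_{j+1}\le P_j-u\big(h(x_j)+kh(\delta_j)\big).$$

Cauchy–Schwarz gives $P_j\le(1+k)(\mu_D^{-1}+u)(h(x_j)+kh(\delta_j))$. Also $u\le1/\mathcal L_D\le1/\mu_D$. Thus $\mathbb E_jP_{j+1}\le(1-(1-\beta)\mu_Du/2)P_j$, and Jensen's inequality proves the claim. ∎

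We next compare Adam with the frozen iteration. Suppose that $\chi_N=1$, $\|D_t\|\le C$, $|z_t|\le1$ and $n\le1/\lambda$. Let $\Phi$ be the product frozen at $D_t$ and formed from $A_t,\dots,A_{t+n-1}$. With $Z=\prod_{j=t}^{t+n-1}(CB_j)^C$, we have

$$\begin{gathered}|z_{t+n}|\le Z|z_t|,\qquad\|\Phi^{\pm1}\|\le Z,\qquad\|D_{t+n}-D_t\|\le Z(\lambda+|z_t|^2),\\|z_{t+n}-\Phi z_t|\le Z(\lambda+|z_t|)|z_t|.\end{gathered}\tag{9}$$

Indeed, (3) keeps the learning rates bounded throughout the block and changes them by $O(\lambda+|g_j|^2)$ per step. Each step multiplies $|z_j|$ by at most $CB_j$. Linearizing the gradient costs $CB_j|z_j|^2$. Telescoping the two products gives the last inequality.

**Lemma 8.** *Fix $R'$ and let $\chi_N=1$. Eventually, the following holds uniformly over intervals $[t_1,t_2]\subset[N,2N]$ on which $|z_t|\le1/N$ and $\|D_t\|\le R'$. With $u_t=e^{\lambda_{t_1}(t-t_1)/2}$, we have $t_2-t_1\le C\lambda^{-1}\log\log N$, $\ \|D_t-u_tD_{t_1}\|\le N^{-c}$, and*

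$$\lambda_{t_1}\log\frac{|z_{t_2}|}{|z_{t_1}|}=2\int_1^{u_{t_2}}\Lambda(uD_{t_1})\frac{du}u+o(1).$$

*Proof.* By (3), each $\log D_{t,k}$ has increment $\lambda_t/2+O(\lambda^2+1/N)$. Lemma 6 gives $\|D_{t_1}^{-1}\|\le\Pi$. Since $0<r<1$, the first two claims follow.

Divide the interval into blocks of length $n=\lfloor\sqrt{\log N}\rfloor$. Eventually $Z=N^{o(1)}$ in (9). A block starting at $t$ therefore changes $\log|z|$ by $\log(|\Phi z_t|/|z_t|)+o(1)$. By Lemma 7(a), the main term has conditional mean $n\Lambda(D_t)+O(\log\log N)$.

Telescoping also gives $|h_n(D)-h_n(D')|\le C^n\|D-D'\|$. In the present range of matrices, Lemma 7(a) thus yields

$$|\Lambda(D)-\Lambda(D')|\le C(\log\log N)/n\qquad\text{if }\|D-D'\|\le N^{-c}.$$

The conditional mean is consequently $\int_t^{t+n}\Lambda(u_yD_{t_1})\,dy+O(\log\log N)$.

Apply Lemma 4 to $n^{-1}\log(|\Phi z_t|/|z_t|)$ along each residue class modulo $n$. Its modulus is at most $n^{-1}\sum_j\log(CB_j)$, which has a bounded exponential moment. An incomplete final block costs at most $\Pi$, by (9). The total error is

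$$O\big((t_2-t_1)(\log\log N)/n\big)+\Pi=o(1/\lambda).$$

The substitution $u=u_y$ finishes the proof. ∎

**Lemma 9.** *Almost surely, $\liminf_t\lambda_t\log f(x_t)\ge-\gamma_+$. Moreover, $\|D_t\|\le C$ eventually.*

*Proof.* Lemma 5 gives $\log f(x_t)=2\log|z_t|+O(\log t)$, and rescaling changes only the error term. Take $N=\lceil t/2\rceil$ and $\chi_N=1$. We may assume that $|z_t|\le1/N$.

Let $[t_1,t]$ be the maximal interval in $[N,t]$ ending at $t$ on which $|z_j|\le1/N$. Let $t_2$ be its first time with $\|D_{t_2}\|>R$, or put $t_2=t$ if there is none. A coordinate that exceeds $R$ stays above $R$ until time $t$. This follows from (3), because $\rho_j^{-2}(R^{-2}+\Pi N^{-2})<R^{-2}$.

Apply Lemma 8 with $R'=2R$ on $[t_1,t_2]$, and Lemma 5(b) on $[t_2,t]$, omitting an interval of length zero. They give $t-t_1\le C\lambda^{-1}\log N$. Hence $t_1>N$ and $\lambda_{t_1}\sim\lambda_t$. Maximality and Lemma 5(a) give $|z_{t_1}|\ge N^{-C}$. The same two lemmas now give $\lambda_t\log|z_t|\ge-\gamma_+/2-o(1)$.

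Appendix C shows that $\gamma_+<\infty$, using only Lemma 7. Thus $-C/\lambda_t\le\log|z_t|\le C\log t$. By Lemma 5(b), a run with $D_{t,k}\ge R$ has length at most $C/\lambda_t$. By (3), $D_{t,k}$ grows by at most a constant factor during the run. ∎

**Lemma 10.** *Let $\chi_N=1$. The following hold eventually, for all intervals $I\subset[N,2N]$ with $|I|\ge N/\log N$. Write $I_W=\{t\in I:|a_t|\le W\}$ and $\bar z_t=\min(|z_t|,1)$.*

*(a) For fixed $W$ and $q\in(0,1/2]$, we have $\sum_{t\in I_W}\bar z_t^{2q}\le C\lambda|I|$. Also $|I\setminus I_W|\le C_0|I|/W$, with $C_0$ independent of $W$.*

*(b) For some constant $W_0$, at least $c\lambda|I|$ times $t\in I$ satisfy $W_0^{-1}\le|x_t|\le W_0$ and $|a_t|\le W_0$. We call these times spikes.*

*Proof.* Here $\Pi=o(\lambda|I|)$. Lemma 6 gives the bound on $|I\setminus I_W|$. Since $\bar z_t^2\le C(\sigma_t^2+\tau_t^2)$ on $I_W$, it also gives, for every fixed $W$,

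$$\sum_{t\in I_W}\bar z_t^2\le C\lambda|I|.\tag{10}$$

By Lemma 9, the matrices $D_t$ with $t\in I_W$ lie in a fixed compact set $\mathcal S$ of positive diagonal matrices. Both alternatives in Lemma 7(b) are open in $D$, and both persist when $n$ is replaced by a multiple. We can therefore choose one $n$ and compactly supported Lipschitz functions $\phi_1,\phi_2$, with values in $[0,1]$, such that $\phi_1+\phi_2\ge1$ on $\mathcal S$ and alternative $i$ holds on the support of $\phi_i$.

Fix $i\in\{1,2\}$ and set $G_t=\phi_i(D_t)\bar z_t^{\,iq}$. For a large constant $W'\ge W$, the inequality $|a_t|>W'$ implies $G_t=G_{t+n}=0$. Call $t$ *small* if $|a_t|\le W'$ and $|z_t|\le\epsilon$. At a small time, (9) and the inequality $|y^{iq}-1|\le|y-1|$ give

$$\big|G_{t+n}-\phi_i(D_t)|\Phi z_t|^{iq}\big|\le CZ^3\big((\lambda+\epsilon)G_t+\epsilon^q(\lambda+|z_t|^2)\big).$$

The second term accounts for the change in $\phi_i$. The truncation at $1$ costs at most $\phi_i(D_t)|z_{t+n}|^{iq+1}$, which is covered by the first term. For small $\epsilon$ and large $N$, it follows that

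$$(-1)^i\,\mathbb E_t[G_{t+n}-G_t]\ge G_t/3-C\epsilon^q(\lambda+|z_t|^2).$$

Apply Lemma 4 to these increments at small times, along each residue class modulo $n$. Take $U_t$ proportional to $G_t+\epsilon^q(\lambda+|z_t|^2)$. The sum of $G_{t+n}-G_t$ over all of $I$ has modulus at most $n$. Each remaining time in $I_{W'}$ contributes at most $1$ in modulus. Using (10) for $W'$, and adding the results for $i=1,2$, we obtain

$$\sum_{t\in I_W}\bar z_t^{2q}\le C\epsilon^q\lambda|I|+C\,\#\{t\in I_{W'}:|z_t|>\epsilon\}.\tag{11}$$

The constants $C$ and $W'$ do not depend on $\epsilon$. Together with (10), this proves (a).

For (b), fix $W$ with $|I_W|\ge|I|/2$. By Lemma 9, $|a_t|\ge c$. By (2), the increment of $\min(|a_t|,W)$ is at most $-c\lambda+CB_t^2\bar z_t^2$ on $I_W$, and it is nonpositive elsewhere. Summation and Lemma 4 give

$$\sum_{t\in I_W}\bar z_t^2\ge c\lambda|I|.$$

Use (11) with $q=1/2$ and a sufficiently small fixed $\epsilon$. At least $c\lambda|I|$ times in $I_{W'}$ then have $|z_t|>\epsilon$.

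At each such time, $|a_{t-1}|\le|b_{t-1}|\le2W'$ and $m_{t-1}=b_{t-1}(x_{t-1}-x_t)/\chi_{t-1}$. Hence $\max(|x_{t-1}|,|x_t|)\ge c\epsilon$. On the other hand, for $W_0\ge2W'$, Lemma 6 shows that at most $C\lambda|I|/W_0$ times in $I_{2W'}$ have $|x_t|>W_0$. Taking $W_0$ large proves (b). ∎

## Appendix B. Proof of Theorem 1

The bounds on $\gamma_\pm$ follow from Theorem 2. Lemma 9 gives (i). Since $f(x_t)>0$ for all $t$, it also gives the left inequality in (1).

For (iii), apply Lemma 10(a) to $I=[N,2N]$. For any $K'>0$ and any $q\in(0,1/2]$ with $2qK'<r$,

$$\#\{t\in I:|z_t|>N^{-K'}\}\le C_0|I|/W+CN^{2qK'}\lambda|I|=(C_0/W+o(1))|I|.$$

Let $W\to\infty$. The rescaling factor $\chi_N$ is polynomial in $N$, so (iii) follows.

It remains to prove the upper bound. Fix $0<\gamma<\gamma'<\gamma_-$. We show that every interval $I$ as in Lemma 10 eventually contains at least $c|I|$ times with $f(x_t)\le e^{-\gamma/\lambda_t}$. Taking $I=[N,2N]$ gives (ii). Taking the last $\lceil N/\log N\rceil$ times of this interval gives the right inequality in (1).

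**Step 1: choosing a ray.** Choose $D^*$ with $\mathcal I(D^*)>\gamma'$ and $\mathcal I(uD^*)>0$ on $(0,1]$. Let

$$\mathcal N_\delta=\{D:|\log(D_k/D_k^*)|\le\delta\text{ for all }k\}.$$

By Lemma 7(c), there is a $u_2\in(0,1]$ such that $\Lambda(uD)<0$ for $u\le u_2$ and $D\in\mathcal N_1$. Choose $u_1<u_2$ so that $\mathcal I(u_1D^*)$ is smaller than both $\mathcal I(D^*)-\gamma'$ and $\min_{u_2\le u\le1}\mathcal I(uD^*)$. By continuity of $\Lambda$, there is a $\delta\in(0,1]$ such that, for $D\in\mathcal N_\delta$ and $u_0\le u_1$,

$$\int_{u_0}^{u}\Lambda(yD)\frac{dy}y\le0\quad(u_0\le u\le1),\qquad4\int_{u_0}^1\Lambda(yD)\frac{dy}y\le-\gamma'.\tag{12}$$

**Step 2: resetting the learning rate.** Let $L$ be a large constant. Call a spike $t$ a *reset* if

$$\Big|\log\frac{|g_{t,k}|D_k^*}{L|x_t|}\Big|<\delta/4\qquad\text{for all }k.$$

By (A4), each spike is a reset with conditional probability bounded below. For fixed $L$, Lemmas 4 and 10 give at least $c\lambda|I|$ resets in $I$.

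For large $L$, a reset yields

$$D_{t+1}\in u_0\mathcal N_{\delta/2},\qquad u_0=\frac{\chi_t}{L|x_t|}\le u_1,\qquad a_{t+1,k}\asymp L.$$

By (2), no spike can occur during the following $1/\lambda$ steps.

**Step 3: leaving the spike.** In this step, $c,C,C'$ do not depend on $L$. Put

$$F_j=f(\tilde x_j)+\chi_j^2\tau_j^2\asymp|x_j|^2+\tau_j^2.$$

Steps have bounded length and $\tau_j\le C$, so $F_{t+1}\le C'$. Discounting multiplies $F$ by at most $1+C\lambda$. While $F_j\le4C'$ and $a_{j,k}\asymp L$, inequality (6) therefore gives

$$\mathbb E_jF_{j+1}\le e^{-c/L}F_j,$$

provided that first $L$ and then $N$ are large.

Let $t'=t+1+\lfloor\delta/(4\lambda)\rfloor$. Stop at $t'$, or earlier if

$$e^{c(j-t-1)/L}F_j>4C'\qquad\text{or}\qquad\sum_{t<i<j}|g_i|^2>L^{3/2}.$$

Before this time, $a_{j,k}\asymp L$, so the stopped process $e^{c(j-t-1)/L}F_j$ is a supermartingale. By its maximal inequality, the first condition occurs with probability at most $1/4$. The stopped sum of squared gradients has mean at most $CL$. The second condition thus has probability at most $CL^{-1/2}\le1/4$.

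Call the reset *successful* if neither condition occurs by time $t'$. In that case, (3) gives

$$D_{t'}\in u_0\mathcal N_\delta,\qquad|z_{t'}|\le e^{-c_L/\lambda}$$

for some $c_L>0$. Success has conditional probability at least $1/2$ and is decided before the next reset. Lemma 4, applied along the resets, shows that at least a third of those in $I$ succeed.

**Step 4: following the ray.** After a successful reset, put $t''=t'+\lfloor2\lambda_{t'}^{-1}\log(1/u_0)\rfloor$. Discard the $O(1)$ resets for which $t''\notin I$.

We claim that Lemma 8 applies on $[t',t'']$ with $R'=4\|D^*\|$. If its hypotheses hold up to time $j<t''$, its conclusions and (12) give

$$\|D_j\|\le e\|D^*\|+o(1),\qquad|z_j|\le e^{-c_L/(2\lambda)}.$$

They therefore hold at $j+1$ as well, which proves the claim.

Lemma 8 and (12) now give $\lambda_{t''}\log f(x_{t''})\le-\gamma'+o(1)$. Since $\Lambda$ is locally bounded, we also have $f(x_j)\le e^{-\gamma/\lambda_j}$ at the last $c/\lambda$ times before $t''$. There is no spike in $(t,t'']$, so different successful resets give disjoint sets of times. Their total size is at least $c|I|$. ∎

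## Appendix C. Proofs of Theorem 2 and Corollary 3

**Proof of Theorem 2.** Let $X_n(u)$ be the upper left $d\times d$ block of $\Phi_n(uD)$, and put $P_n(u)=\det X_n(u)$. Then $P_n(0)=1$ and $|P_n(u)|\le\|\Phi_n(uD)\|^d$.

Starting with zero momentum, the frozen iteration satisfies

$$x_{j+1}=x_1-uD\sum_{i\le j}(1-\beta^{j-i+1})A_ix_i.$$

Consider the linear map on $(x_1,\dots,x_n)$ whose $j$-th component is the right side minus $x_{j+1}$ for $j<n$, and the right side alone for $j=n$. Eliminating $x_2,\dots,x_n$ shows that its determinant is $\pm P_n(u)$. Its matrix is affine in $u$, and the coefficient of $u$ factors through $\operatorname{diag}(A_1,\dots,A_n)$. Hence

$$\deg P_n\le\sum_{i\le n}\operatorname{rank}A_i.$$

Factor $P_n(u)=\prod_j(1-w_ju)$ over $\mathbb C$. Since $|1-wu|\ge\big|1-|w|u\big|$, each factor satisfies

$$-\int_{u_0}^1\log|1-wu|\frac{du}u\le-\int_0^2\log|1-y|\frac{dy}y=\frac{\pi^2}6+\frac{\pi^2}{12}=\frac{\pi^2}4.$$

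Sum over the factors, take expectations and divide by $nd$. By Lemma 7(a), the convergence to $\Lambda(uD)$ is uniform on $[u_0,1]$. Therefore

$$-4\int_{u_0}^1\Lambda(uD)\frac{du}u\le\pi^2\,\frac{\mathbb E\operatorname{rank}A}d.$$

Since $\Lambda(uD)<0$ for small $u$, this shows that $\mathcal I(D)$ is finite. It also proves the bound on $\gamma_+$. As $\mathcal I(uD)\to0$ when $u\to0$, we have $\gamma_-\le\gamma_+$. Finally, Lemma 7(c) shows that $D/\mathcal L_D$ is admissible in the definition of $\gamma_-$, and that $\mathcal I(D/\mathcal L_D)\ge(1-\beta)\mu_D/\mathcal L_D$. ∎

**Proof of Corollary 3.** Assumptions (A1) and (A2) hold with $B=1+s^{-1}\sum_i|\omega_i|^2$ and small $\mu$.

The inequality of Carbery and Wright (2001) states that a nonzero polynomial $P$ of degree at most two in a standard Gaussian vector satisfies $\mathbb P(|P|\le\epsilon\sqrt{\mathbb EP^2})\le C\sqrt\epsilon$. The polynomial $\langle e,Ax\rangle-y$ has variance at least $(e^\top He)(x^\top Hx)/s$. This gives (A3).

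For (A4), fix a unit vector $x$. The set of $y$ with $(|y_k|)_k\in O$ is open and symmetric, so it contains a point with $\langle y,x\rangle>0$. If every $\omega_i$ equals $y/\sqrt{\langle y,x\rangle}$, then $Ax=y$. The probability in (A4) is therefore positive. It is lower semicontinuous in $x$, so it has a positive minimum on the sphere.

Take $D=\operatorname{diag}(H)^{-1}$, which makes $\bar H$ the correlation matrix. The Gaussian fourth-moment formula gives

$$\mathbb E\bar A^2=(1+1/s)\bar H^2+(d/s)\bar H.$$

Together with $\operatorname{rank}A\le\min(s,d)$, Theorem 2 proves the first claim.

Now let $H$ be diagonal, so that $\bar H=I$. Put $\mathcal L=1+(d+1)/s$ and $k(u)=1-2u+\mathcal Lu^2$. Then $\mathbb E|(I-u\bar A)x|^2=k(u)|x|^2$. In the variables $(D^{-1/2}x,D^{1/2}m)$, one frozen step multiplies the mean of $|x|^2+\beta|m|^2$ by at most $k(u)+C\sqrt\beta$. Here $u\le2$, and $C$ does not depend on $\beta$. Thus

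$$\Lambda(uD)\le\tfrac12\log\big(k(u)+C\sqrt\beta\big).$$

Fix $u_1<2/\mathcal L$. This bound and Lemma 7(c) show that $\Lambda(uD)<0$ on $(0,u_1]$ for small $\beta$. Apply Fatou's lemma, and then let $u_1\uparrow2/\mathcal L$:

$$\liminf_{\beta\to0}\gamma_-\ge J(\mathcal L):=-2\int_0^{2/\mathcal L}\log k(u)\,\frac{du}u.$$

The function $k$ is symmetric about $1/\mathcal L$ and equals $1$ at both endpoints. Hence

$$J'(\mathcal L)=-\frac2{\mathcal L}\int_0^{2/\mathcal L}\frac{du}{k(u)}=-\frac{4}{\mathcal L\sqrt{\mathcal L-1}}\arctan\frac1{\sqrt{\mathcal L-1}}.$$

Since $J(\infty)=0$, integration gives $J(\mathcal L)=4\arctan^2\big((\mathcal L-1)^{-1/2}\big)$. ∎
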